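# Best-Subset Selection in Distributed Generalized Linear Models: A Trichotomy in Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the linear model, one Gram matrix determines the fit of every submodel, so best-subset selection needs little communication. This paper determines what the same task costs in a generalized linear model. We ask how many bits per machine are needed to select at most $s$ of $p$ variables from $N$ observations, with risk within order $\{s\log(pN)/N\}^{1/2}$ of the best such model. Covariates are sub-Gaussian, coefficients are bounded, and no $s$-variable model need be true. For canonical families whose cumulant function is finite on the real line and grows at most exponentially, there are exactly three answers. Take $s=\lfloor p/2\rfloor$, ignore logarithmic factors, and let the number of machines and the local sample size be large (exponential in $p$ suffices). The cost is polynomial in $p$ for the Gaussian family. It is $\exp\{\Theta(\sqrt p)\}$ for every other family whose moment generating function has no complex zero, such as the Poisson. It is $\exp\{\Theta(p)\}$ for all remaining families, including logistic regression. We also treat general $s$ and smaller samples. The lower bounds allow unlimited interaction and hold for correctly specified models. The first two upper bounds need only one round.

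**Key words and phrases:** Best-subset selection, Communication complexity, Distributed statistical learning, Entire functions, Generalized linear models.

## 1. Introduction

### 1.1 Literature Review

Institutions that cannot pool their records may still want the best model that uses a prescribed number of variables. That number is often set by measurement cost, and it can be smaller than the number of variables that matter. The institutions must then compare many imperfect models, and it is natural to ask how much they have to exchange.

#### 1.1.1 Distributed statistical methods: algorithms and limits

When the true coefficient vector is sparse, messages of length about $p$ suffice under standard regularity conditions. Examples include averaged debiased estimators (Lee et al. 2017) and surrogate-likelihood iterations (Wang et al. 2017; Jordan et al. 2019; Fan et al. 2023). Braverman et al. (2016) proved a lower bound for sparse linear regression that is at most linear in $p$ per machine.

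Larger lower bounds are known for detecting planted structure. Dagan & Shamir (2018) showed that a weak $d$-way correlation can require about $p^d$ bits per machine when local samples are very large. Garg et al. (2026) give related memory bounds.

#### 1.1.2 Generalized linear models and subset selection

Lan et al. (2024) combined the surrogate likelihood with the splicing method of Zhu et al. (2020) for linear regression. Lin et al. (2025), the starting point of this paper, carried that approach over to generalized linear models (GLMs), with logistic and Poisson regression as examples. Their guarantees concern recovery of a true sparse model. They leave weaker distributional assumptions, and the trade-off between communication and accuracy, to future work.

Without a true sparse model, centralized best-subset selection with a Lipschitz loss has excess risk of order at most $\{s\log(p)/N\}^{1/2}$ (Yuan & Li 2020). In the linear model a Gram matrix reproduces the centralized fit. For other GLMs, Huggins et al. (2017) proposed approximating the likelihood by a polynomial of fixed degree and communicating the corresponding moments. We know of no earlier result that determines how the necessary communication depends on the family.

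### 1.2 Our Proposal and Contributions

We classify all canonical GLMs whose cumulant function is finite on $\mathbb R$ and grows at most exponentially. Suppose that the covariates are sub-Gaussian, the coefficients are bounded, $s$ lies between a large constant and $p/2$, and there are enough machines and local observations. Up to logarithmic factors, the number of bits per machine is then as follows.

| Type | Moment generating function | Example | Bits per machine |
|---|---|---|---|
| I | Gaussian | linear | $p^2$, up to a factor $s$ |
| II | no complex zero, not Gaussian | Poisson | $\exp\{\Theta(r\log(ep/r^2))\}$, $r=\min(s,\lfloor\sqrt p\rfloor)$ |
| III | has a complex zero | logistic | $\exp\{\Theta(s\log(ep/s))\}$ |

Three results lead to this table. First, we give a one-round algorithm in which each degree of moments is supplied by its own number of machines. Second, we show that an unknown $d$-way dependence among the covariates can decide which subset is best. The size of its effect is a $d$th derivative of the smoothed cumulant function. Third, we prove that these derivatives can grow in only three ways.

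### 1.3 Organization and Notation

Section 2 describes the problem and the algorithms. Section 3 states the theorems, and Section 4 specializes them to logistic and Poisson regression. Section 5 discusses limitations. All proofs are in the supplementary materials that follow it.

There are $m$ machines with $n$ observations each. We write $N=mn$, $\ell=\log(pN)$ and $j\wedge s=\min(j,s)$. The variable $W$ is standard normal, and $\mathbf 1_S$ is the indicator vector of a set $S$. For an entire function, $\|f\|_\rho=\max_{|z|\le\rho}|f(z)|$. Positive constants $c,C$ may change from line to line. They depend only on the family and on the constants $K$ and $C_0$ below.

## 2. Methodology and Algorithm

### 2.1 Problem Setup and Algorithm Framework

A canonical GLM is specified by a nondegenerate probability measure $\nu$ on $\mathbb R$. Put
$$\mathcal M(z)=\int e^{zy}\,\nu(dy),\qquad b(u)=\log\mathcal M(u).$$
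Under the model, $y$ given $\mathbf x$ has density $\exp\{y\,\mathbf x^\top\beta-b(\mathbf x^\top\beta)\}$ with respect to $\nu$.

The observations $(\mathbf x_i,y_i)$ are independent draws from a law $P$, which need not follow the model. For $2\le s\le p/2$, define
$$R(\beta)=E\{b(\mathbf x^\top\beta)-y\,\mathbf x^\top\beta\},\qquad \Theta_s=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|_2\le K\}.$$
The *regret* of $\hat\beta\in\Theta_s$ is $R(\hat\beta)-\min_{\Theta_s}R$. We use two conditions.

**(A1)** For some $A$, $|b(u)|\le Ae^{A|u|}$ for all real $u$.

**(A2)** $E y^4\le K^4$, and $E\exp\{(w^\top\mathbf x)^2/K^2\}\le2$ for every unit vector $w$ with $\|w\|_0\le s$.

Here $K$ is any fixed constant that is large enough for the family. Under (A1), $\mathcal M$ is entire. The family has **Type I** if $\nu$ is Gaussian, **Type II** if $\nu$ is not Gaussian and $\mathcal M$ has no zero in $\mathbb C$, and **Type III** if $\mathcal M$ has a zero.

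In a *protocol*, machines write bits on a public board. They may use any number of rounds, public and private randomness, and unlimited computation. Machine 1 then computes $\hat\beta\in\Theta_s$ from the board and its own data.

Let $\mathcal B(\varepsilon)$ be the least value of $B/m$ such that some protocol with at most $B$ bits has regret at most $\varepsilon$ with probability at least $3/4$, for every $P$ satisfying (A2). Our benchmark is
$$\varepsilon_N=C_0\sqrt{s\ell/N},\qquad \mathcal B=\mathcal B(\varepsilon_N),$$
where $C_0$ is any sufficiently large fixed constant.

Replacing $y$ by $y-b'(0)$ and $b(u)$ by $b(u)-b'(0)u$ leaves the loss unchanged. In the algorithms we therefore take $b(0)=b'(0)=0$, so that $b\ge0$. Both algorithms have two stages.

**Stage 1: The linear term.** Round every covariate to a multiple of $1/(pN)$. For each $j$, every machine clips its products $y_ix_{ij}$ at $\pm\sqrt{N/\ell}$ and sends their mean to precision $1/N$. Let $\hat\gamma$ be the average of these vectors.

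**Stage 2: The cumulant term.** Estimate $\Lambda(\beta)=E\,b(\mathbf x^\top\beta)$, subtract $\hat\gamma^\top\beta$, and minimize.

### 2.2 Graded Moment Method for Types I and II

For these types $b$ is entire, so $\Lambda$ is a series in the moments of $\mathbf x$. High-degree terms have small variance and can be estimated from few machines. For a large constant $C_1$, define
$$\bar w_j=C_1^j\,\frac{b^{(j)}(0)^2}{j!},\qquad m_j=\min\{m,\ 1+\lfloor 8^{-j}m\bar w_j\rfloor\},\qquad j\ge2.$$

**Algorithm 1** (graded moments).

1. Each machine splits its data into $Q=\lceil Cs\ell\rceil$ folds of size $\lfloor n/Q\rfloor$.
2. For each $j$, machines $2,\dots,m_j$ send the sum, over each fold, of every degree-$j$ monomial that involves at most $s$ covariates. A machine sends its covariate rows instead if that is shorter.
3. For each fold $f$, Machine 1 forms
$$\hat\Lambda_f(\beta)=\sum_{j\ge2}\frac{b^{(j)}(0)}{j!}\times\{\text{mean of }(\mathbf x_i^\top\beta)^j\text{ over fold }f\text{ of machines }1,\dots,m_j\}.$$
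4. Machine 1 minimizes $\operatorname{median}_f\hat\Lambda_f(\beta)-\hat\gamma^\top\beta$ over a set $\mathcal G\subset\Theta_s$, consisting of a minimal $1/N$-net for each support of size $s$.

**Remark 1.** Algorithm 1 combines the polynomial summaries of Huggins et al. (2017) with the allocation principle of multilevel Monte Carlo (Giles 2008). The series is never truncated, because Machine 1 supplies all remaining degrees at no cost. Both stages fit into one simultaneous round.

### 2.3 Exhaustive Method for All Types

Let $\bar b$ equal $b$ on $[-C\sqrt\ell,C\sqrt\ell]$, and continue it along its tangents outside this interval. Put
$$\hat R(\beta)=N^{-1}\sum_{i=1}^N\bar b(\mathbf x_i^\top\beta)-\hat\gamma^\top\beta .$$

**Algorithm 2** (exhaustive search). Minimize $\hat R$ over $\Theta_s$ in the cheaper of two ways.

1. Send all covariate rows to Machine 1.
2. On every support of size $s$, run $\lceil Cs\ell\rceil$ steps of the center-of-gravity cutting-plane method. At each query, each machine sends its local value and its local gradient on that support, to precision $1/(pN)$. Return the query with the smallest reported value.

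## 3. Theoretical Properties

**Theorem 1** (trichotomy). *Under (A1) and (A2), there are constants $s_0,c,C$ such that the following hold whenever $s_0\le s\le p/2$ and $n\ge Cs\ell$.*

*(I) For Type I, $\mathcal B\le Cs\ell^2p^2$. If $n\ge p$ and $m\ge Cs\ell^2$, then $\mathcal B\ge cp^2/(s\ell^2)$.*

*(II) For Type II, let $r=\min(s,\lfloor\sqrt p\rfloor)$ and $\phi=r\log(ep/r^2)$. Then $\mathcal B\le\ell^2e^{C\phi}$. If $n\ge\binom pr$ and $m\ge\ell^2r^r$, then $\mathcal B\ge\ell^{-2}e^{c\phi}$.*

*(III) For Type III, let $\phi=s\log(ep/s)$. Then $\mathcal B\le\ell^2e^{C\phi}$. If $n\ge\binom ps$ and $m\ge\ell^2e^s$, then $\mathcal B\ge\ell^{-2}e^{c\phi}$.*

For $s=\lfloor p/2\rfloor$ and such sample sizes, Theorem 1 exhibits two gaps. No family satisfying (A1) has a cost strictly between polynomial and $\exp\{\Theta(\sqrt p)\}$, or strictly between $\exp\{\Theta(\sqrt p)\}$ and $\exp\{\Theta(p)\}$. For Type III, every successful protocol sends at least a fixed power of the number of subsets, up to logarithmic factors.

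Theorem 1 follows from two bounds that also apply to small samples.

**Theorem 2** (upper bounds). *Assume (A1) and (A2).*

*(a) For Types I and II, if $n\ge Cs\ell$, Algorithm 1 gives*
$$\mathcal B\le Cs\ell^2\Big[p+\sum_{j\ge2:\ m\bar w_j\ge1}\bar w_j\min\Big\{\binom p{j\wedge s},\,np\Big\}\Big].$$

*(b) For every type, Algorithm 2 gives $\mathcal B\le C\ell\min\{np,\ s^2\ell\binom ps\}$.*

To state the lower bound, let $F(\theta)=E\{Wb'(\theta W)\}$. This function is continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$. Fix $\sigma\in(0,1/2]$ such that $\sqrt2F(2\sigma)\le F(1)$. For a small constant $c_1$, define
$$\tilde b(u)=E\,b(u+\sigma W),\qquad \mu_d=\tilde b^{(d)}(0),\qquad w_d=c_1^d\,\frac{\mu_d^2}{d!}.$$

**Theorem 3** (lower bound). *Assume (A1). Let $2\le d\le s\le p/2$ and $\varepsilon>0$ satisfy $w_d\ge\ell n\varepsilon^2$ and $w_d\binom pd\ge1$. Then*
$$\mathcal B(\varepsilon)\ge\frac{w_d}{\ell N\varepsilon^2}\min\Big\{\binom pd,\,np\Big\}.$$
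*This remains true if (A2) is supplemented by two promises:*

- *the GLM is correct, with a known coefficient vector;*
- *all moments of $\mathbf x$ of order less than $d$ equal those of $\mathcal N(0,I+\mathbf 1\mathbf 1^\top/s)$.*

At $\varepsilon=\varepsilon_N$, the first condition reads $mw_d\ge C_0^2s\ell^2$ and the denominator is $C_0^2s\ell^2$. For $d\ge3$ the covariance is known, and its $s$-sparse eigenvalues lie in $[1,2]$. The difficulty therefore does not come from collinearity.

Up to a factor $C^d$, the product $w_d\binom pd$ is the square of the $d$th Taylor term of $\tilde b$ at the point $\sqrt p$. The cost is thus governed by the growth of $\tilde b$ in the complex plane, which the next theorem classifies.

**Theorem 4** (growth of the derivatives). *Assume (A1). For Types I and II, $|b^{(j)}(0)|\le C^j$ for all $j\ge1$. For Types II and III and every sufficiently large integer $D$, there is an integer $d\in[cD,D]$ such that*
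$$|\mu_d|\ge c^d\quad\text{(Type II)},\qquad\qquad |\mu_d|\ge c^d\sqrt{d!}\quad\text{(Type III)}.$$

**Remark 2.** The construction behind Theorem 3 can be placed on $2s$ of the variables, with the others independent standard normal. By Jensen's inequality, the added variables cannot lower the reference risk $R_0$ in the proof. The bound then holds with $2s$ in place of $p$, keeping $\ell$ unchanged. In that version the true coefficient vector has only $2s$ nonzero entries, and for $d\ge3$ the covariance has spectrum in $[1,3]$.

## 4. Logistic and Poisson Regression

Poisson regression has $\mathcal M(z)=\exp(e^z-1)$ and is of Type II. Logistic regression has $\mathcal M(z)=(1+e^z)/2$, which vanishes at $i\pi$, and is of Type III. By Hadamard's factorization theorem, every bounded response is of Type III. So is the zero-truncated Poisson family.

When $n$ is polynomial in $p$, neither type allows much compression.

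**Corollary 1.** *Assume (A1) and (A2), let the family be non-Gaussian, and fix $a>0$. There are constants $s_a,c_a>0$ such that, if $s_a\le s\le p/2$, $n\le p^a$ and $m\ge s\ell^2/c_a$, then*
$$c_a\,\frac{np}{s\ell^2}\le\mathcal B\le Cnp\,\ell .$$

The two models separate when the sample is much larger than the dimension. Here the bounds give exact exponents.

**Corollary 2.** *Assume (A1) and (A2). Let $m=n\to\infty$, $p=\lceil(\log n)^a\rceil$ with $a>1$ fixed, and $s=\lfloor p/2\rfloor$. Then*
$$\frac{\log\mathcal B}{\log n}\longrightarrow\begin{cases}0&\text{for linear regression},\\[2pt] \max\{0,\ (a-2)/(a-1)\}&\text{for Poisson regression},\\[2pt] 1&\text{for logistic regression and all of Type III}.\end{cases}$$

With $p=\lceil\log^3n\rceil$ variables, for example, the optimal cost per machine is $n^{o(1)}$ for linear regression, $n^{1/2+o(1)}$ for Poisson regression and $n^{1+o(1)}$ for logistic regression.

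## 5. Discussion

Passing from linear models to GLMs changes the communication cost of best-subset selection, and the complex zeros of $\mathcal M$ decide by how much. In the setting of Corollary 1, a method that sends $O(p\ell)$ bits per machine in each round needs at least of order $n/(s\ell^3)$ rounds to reach $\varepsilon_N$ uniformly. This covers gradient-based methods. It does not contradict the recovery theorems of Lin et al. (2025), because our hard instances have more than $s$ true variables.

Several questions remain. The constants in the exponents of Theorem 1 are not matched, and Theorems 2 and 3 differ by factors $C^d$ and by powers of $s\ell$. Our algorithms economize on bits and are not polynomial-time. Families with a restricted natural parameter, such as the gamma, fall outside (A1).

## Supplementary Materials

### S1. Proof of Theorem 2

**Stage 1.** By (A1) and convexity, $|b'(u)|\le Ce^{A|u|}$. Rounding moves $\mathbf x^\top\beta$ by at most $K/N$ on $\Theta_s$. It therefore changes $R$ by at most $C/N$ and preserves (A2) with a larger constant. From now on $\mathbf x$ denotes the rounded vector. For $\beta\in\Theta_s$,
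$$E\,b(\mathbf x^\top\beta)^2\le C,\qquad E(\mathbf x^\top\beta)^{2j}\le C^jj!. \tag{S.1}$$
Moreover, $R$ is $C$-Lipschitz on the part of $\Theta_s$ with any fixed support.

With probability at least $0.99$, all $|x_{ij}|\le C\sqrt\ell$. We count bits on this event. Off it, machines may send arbitrary messages of the same length.

Since $E(yx_j)^2\le C$, clipping causes bias at most $C\sqrt{\ell/N}$. Bernstein's inequality and a union bound give $\|\hat\gamma-Ey\mathbf x\|_\infty\le C\sqrt{\ell/N}$ with probability at least $0.99$. On that event,
$$\sup_{\beta\in\Theta_s}|(\hat\gamma-Ey\mathbf x)^\top\beta|\le C\sqrt{s\ell/N}. \tag{S.2}$$
This stage costs $Cp\ell$ bits per machine.

**Part (a).** Put
$$v_j^2=\sup_{\beta\in\Theta_s}\{b^{(j)}(0)/j!\}^2\,E(\mathbf x^\top\beta)^{2j}.$$
By (S.1), $v_j^2\le32^{-j}\bar w_j$ when $C_1$ is large. Hence $m_j\ge m\min(1,4^jv_j^2)$. The first claim of Theorem 4 gives $\sum_jv_j\le C$.

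Each term of $\hat\Lambda_f(\beta)$ is unbiased for the corresponding term of $\Lambda(\beta)$. By Minkowski's inequality,
$$\big[E\{\hat\Lambda_f(\beta)-\Lambda(\beta)\}^2\big]^{1/2}\le\sum_j\frac{v_j}{\sqrt{m_j\lfloor n/Q\rfloor}}\le\sqrt{\frac{2Q}N}\sum_j(v_j+2^{-j})\le C\sqrt{\frac QN}.$$
The folds are independent. By the inequalities of Chebyshev and Hoeffding, the median errs by more than twice this bound with probability at most $e^{-Q/8}$.

We have $|\mathcal G|\le\binom ps(3KN)^s\le e^{Cs\ell}$. With probability at least $0.99$, the median is therefore within $C\sqrt{s\ell/N}$ of $\Lambda$ throughout $\mathcal G$. Together with (S.2) and the Lipschitz property, this gives regret at most $\varepsilon_N$.

There are at most $4^j\binom p{j\wedge s}$ monomials of degree $j$ involving at most $s$ variables. Each fold sum is encoded exactly in $Cj\ell$ bits, and all rows of a machine in $Cnp\ell$ bits. Degree $j$ is sent by $m_j-1\le8^{-j}m\bar w_j$ machines, and by none unless $m\bar w_j\ge1$. Summing over $j$ and using $j4^j\le8^j$ proves (a).

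**Part (b).** We have $0\le\bar b\le b$. By (A2) and (S.1), $E(b-\bar b)(\mathbf x^\top\beta)\le C/N$ on $\Theta_s$. On the event that all $|x_{ij}|\le C\sqrt\ell$, the local values and gradients that make up $\hat R$ are bounded by $H=(pN)^C$.

For $N$ independent copies of a variable $Y\ge0$, Maurer (2003) gives
$$\Pr(EY-\bar Y\ge u)\le\exp\{-Nu^2/(2EY^2)\}.$$
Apply this to $Y=\bar b(\mathbf x^\top\beta)$ on a $1/(HN)$-net for each support, and use (S.2). With probability at least $0.95$,
$$R\le\hat R+C\sqrt{s\ell/N}\quad\text{throughout }\Theta_s .$$
At a fixed minimizer of $R$, Chebyshev's inequality and (S.2) give $\hat R\le R+C\sqrt{s\ell/N}$ with probability at least $0.95$. Thus any $C/N$-approximate minimizer of $\hat R$ has regret at most $\varepsilon_N$.

Sending all rows costs $Cnp\ell$ bits per machine. For the second option, fix a support. A cut through the centroid of a convex body removes at least a fraction $1/e$ of its volume (Grünbaum 1960). Shrink the feasible ball by the factor $1/(HN)$ toward a minimizer of $\hat R$ on that support.

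After $\lceil Cs\ell\rceil$ cuts, the remaining volume is less than that of the shrunken ball. Some point $\beta'$ of that ball was therefore removed at a query $\beta''$. The gradient error is at most $1/N$, so convexity gives $\hat R(\beta'')\le\hat R(\beta')+C/N$. Hence $\beta''$ is $C/N$-optimal on that support. A query whose reported gradient is zero is also $C/N$-optimal.

The queries are determined by the board, and each costs $Cs\ell$ bits per machine. This proves (b). ∎

### S2. A hidden-parity lemma

Let $\omega\in\{-1,1\}^{d\times q}$ with $d\ge2$. For $J=(j_1,\dots,j_d)\in[q]^d$, put $\chi_J=\prod_l\omega_{l,j_l}$. Each machine holds $n$ independent copies of $\omega$. Under the null, $\omega$ is uniform. Under alternative $J$, it has density $1+\delta\chi_J$.

A protocol writes at most $B$ bits, after which Machine 1 appends a message of any finite length. Let $\Pi_0$ and $\Pi_J$ be the laws of the resulting board. Write $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

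**Lemma 1.** *There are absolute constants $c_2,C_2$ such that, if $n\delta^2\le c_2/\log(2m)$, then*
$$q^{-d}\sum_JH^2(\Pi_J,\Pi_0)\le10^{-3}+C_2\delta^2B\Big\{\frac n{q^d}+\frac{\log(2mq^d)}q\Big\}.$$

This testing problem is due to Dagan & Shamir (2018). They obtained the first term in braces, up to logarithms, when $n$ exceeds a power of $q^d$. We need every $n$, and we use three published facts.

- **(F1)** For a protocol with independent inputs, $H^2(\Pi_J,\Pi_0)\le C\sum_kH^2(\Pi_{J,k},\Pi_0)$ with $C$ absolute. Here $\Pi_{J,k}$ is the law of the board when only machine $k$ has the alternative distribution (Braverman et al. 2016, Lemma 2, building on Jayram 2009).
- **(F2)** A random vector $G$ can be coupled with a standard Gaussian vector $G'$ so that $E\|G-G'\|^2\le2\,\mathrm{KL}(G\,\|\,G')$ (Talagrand 1996).
- **(F3)** Let $X_i$ be independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le L$ and $\|\sum_iEX_i\|=\mu$. Then $\Pr(\|\sum_iX_i\|\ge u)\le D(e\mu/u)^{u/L}$ for $u\ge\mu$ (Tropp 2012).

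*Proof.* Condition on the public randomness. Write $J=(j_1,J')$, and let $\chi_{J'}$ be the product over $l\ge2$.

Replace the first row of $\omega$ by $q$ independent standard normal variables. Under alternative $J$, shift the $j_1$th of them by $\theta\chi_{J'}$, where $E\operatorname{sign}(W+\theta)=\delta$. Taking signs recovers the original data, so it suffices to treat this experiment. For small $c_2$ we have $|\theta|\le2|\delta|$.

Apply (F1). By data processing, the term $k=1$ is at most $n\theta^2$.

Fix $k\ge2$. Let $G\in\mathbb R^{n\times q}$ be the Gaussian data of machine $k$, with columns $G_j$, and let $\Omega$ be its remaining signs. Let $V$ be the $n\times q^{d-1}$ matrix whose column $V_{J'}$ lists the values of $\chi_{J'}$. The local likelihood ratio is
$$L_J=\exp\{\theta\langle G_{j_1},V_{J'}\rangle-n\theta^2/2\}.$$

All expectations below are under the null. Let $T$ be the board before the appended message. The probability of any board factorizes over machines, so the inputs are independent given $T$. The appended message therefore says nothing more about machine $k$. Bounding $H^2$ by the chi-squared divergence gives
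$$H^2(\Pi_{J,k},\Pi_0)\le\operatorname{Var}E(L_J\mid T,\Omega)\le2\operatorname{Var}E(\bar L_J\mid T,\Omega)+2E(L_J-\bar L_J)^2,$$
where $\bar L_J=\min(L_J,e)$.

Let $\zeta>0$ be a small absolute constant. If $c_2$ is small enough, then
$$E(L_J-\bar L_J)^2\le\{EL_J^4\,\Pr(L_J>e)\}^{1/2}\le\exp\{3n\theta^2-1/(4n\theta^2)\}\le\zeta/m.$$

Given $(T,\Omega)$, let $\Delta$ be the Kullback–Leibler divergence of the conditional law of $G$ from the standard Gaussian law. Couple $G$ with $G'$ by (F2). The function $\bar L_J$ is $e|\theta|$-Lipschitz in $\langle G_{j_1},V_{J'}\rangle$, and its Gaussian mean does not depend on $\Omega$. Hence
$$\sum_J\{E(\bar L_J\mid T,\Omega)-E\bar L_J\}^2\le e^2\theta^2E\big\{\|V^\top(G-G')\|_F^2\mid T,\Omega\big\}\le2e^2\theta^2\|V\|_{\rm op}^2\,\Delta.$$

The rows of $V$ are independent and isotropic, with squared norm $q^{d-1}$. By (F3),
$$\|V\|_{\rm op}^2\le e^2n+q^{d-1}\log(mq^d/\zeta)$$
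except with probability $\zeta/m$. On the exceptional event, each squared difference above is at most $e^2$.

Finally, $E\Delta=I(G;T\mid\Omega)$, which is at most the mutual information between $T$ and the input of machine $k$. Since the inputs are independent, these quantities sum over $k$ to at most $B\log2$. Divide by $q^d$, sum over $k$, and choose $\zeta$ and then $c_2$ small. ∎

### S3. Proof of Theorem 3

We first build a model in which all subsets of size $s$ tie, and then break the tie with a hidden parity. Hiding a perturbation behind matched Gaussian moments is an idea familiar from Diakonikolas et al. (2017).

**Step 1: Tied subsets.** Let $g$ be the largest power of two not exceeding $s/d$, and put
$$t=\sigma/\sqrt{2s-dg/4}.$$
Under $P_0$, let $\mathbf x\sim\mathcal N(0,I+\mathbf 1\mathbf 1^\top/s)$. Let $y$ follow the GLM with linear predictor $\eta=\tau\mathbf 1^\top\mathbf x$, where $\tau\ge0$ is chosen below. Write $\theta^2=\operatorname{Var}\eta$.

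For $|S|=s$, the variable $U=\mathbf 1_S^\top\mathbf x$ has variance $2s$. Its correlation with $\mathbf 1^\top\mathbf x$ is $\varrho=\{(p+s)/(2p)\}^{1/2}\ge1/\sqrt2$. The risk $R_0$ is convex and invariant under permutations. Hence $t\mathbf 1_S$ minimizes it on the support $S$ provided that $E[U\{b'(tU)-b'(\eta)\}]=0$, that is,
$$F(t\sqrt{2s})=\varrho F(\theta).$$
Since $t\sqrt{2s}\le2\sigma$, our choice of $\sigma$ gives a solution $\theta\le1$. This fixes $\tau$. As $\|t\mathbf 1_S\|_2\le1$, every $t\mathbf 1_S$ with $|S|=s$ attains $R_0^*=\min_{\Theta_s}R_0$.

The identity $E(e^{\pm y}\mid\eta)=e^{b(\eta\pm1)-b(\eta)}$ and (A1) give $E(y^4\mid\eta)\le Ce^{4A|\eta|}$. For large $K$, it follows that (A2) holds for every law whose density with respect to $P_0$ is at most 2.

**Step 2: The perturbation.** Form $d$ disjoint groups of variables, each consisting of $\lfloor p/(2dg)\rfloor\ge1$ blocks of size $2g$. In each block take the $2g-1$ nonconstant rows of the normalized Sylvester–Hadamard matrix, viewed as vectors in $\mathbb R^p$. Each group then contains $q$ such vectors, with $p/(4d)\le q\le p$.

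All these vectors $h$ are orthonormal and orthogonal to $\mathbf 1$. Under $P_0$, the variables $z_h=h^\top\mathbf x$ are therefore independent standard normal. They are also independent of $y$ and of the remaining components of $\mathbf x$, taken jointly.

Let $\psi(z)=ze^{-z^2/2}$, so that $|\psi|<1$ and $E\psi(W)=0$. Let $J=(h_1,\dots,h_d)$ pick one vector from each group, and define
$$\frac{dP_J}{dP_0}=1+\delta\,\Psi_J,\qquad \Psi_J=\prod_{l=1}^d\psi(z_{h_l}),\qquad |\delta|\le1.$$
The conditional law of $y$ given $\mathbf x$ is unchanged, and so are the moments of $\mathbf x$ of order less than $d$. Thus both promises in the theorem hold.

Since $d\ge2$, we have $E_0(\Psi_J\,y\,\mathbf x)=0$. Consequently,
$$R_J(\beta)=R_0(\beta)+\delta\,\Gamma_J(\beta),\qquad \Gamma_J(\beta)=E_0\{\Psi_J\,b(\mathbf x^\top\beta)\}. \tag{S.3}$$

A machine can simulate these data from the signs in Lemma 1, without knowing $J$. Given $\omega_h$, it draws $z_h$ with density $1+\omega_h\psi$ relative to $\mathcal N(0,1)$. It then completes $(\mathbf x,y)$ from the conditional law under $P_0$. The null gives $P_0$, and alternative $J$ gives $P_J$.

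**Step 3: The favored subset.** Each $h_l$ has $g$ positive entries. Let $S_J$ consist of these $dg$ positions, together with $s-dg$ variables outside the $d$ blocks involved. Such variables exist because $p\ge2s$.

Since $h_l^\top\mathbf 1_{S_J}=\sqrt{g/2}$, under $P_0$ we can write
$$t\mathbf 1_{S_J}^\top\mathbf x=\lambda\sum_lz_{h_l}+\sigma_1W,\qquad \lambda=t\sqrt{g/2},\qquad \sigma_1^2=2st^2-d\lambda^2>0,$$
with $W$ independent of the $z_{h_l}$.

Integration by parts gives $E\{\psi(W)f(W)\}=8^{-1/2}Ef'(W/\sqrt2)$. Apply this in each $z_{h_l}$ to the function $u\mapsto E\,b(u+\sigma_1W)$, whose derivatives all grow at most exponentially. The total smoothing variance becomes $\sigma_1^2+d\lambda^2/2=\sigma^2$. Therefore
$$\Gamma_J(t\mathbf 1_{S_J})=(\lambda/\sqrt8)^d\mu_d .$$

Let $\alpha$ be the absolute value of this quantity. From $\lambda^2\ge\sigma^2/(8d)$ and $d^d\le e^dd!$ we get
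$$\alpha^2\ge A_1^d\,w_d,\qquad A_1=\sigma^2/(64ec_1). \tag{S.4}$$
We can make $A_1$ as large as we wish by taking $c_1$ small.

Choose $|\delta|=2\varepsilon/\alpha$, with the sign that makes $\delta\Gamma_J(t\mathbf 1_{S_J})=-2\varepsilon$. By (S.4) and $w_d\ge\ell n\varepsilon^2$, we have $n\delta^2\le4/(A_1^d\ell)$. So $|\delta|\le1$ and Lemma 1 applies.

**Step 4: Small regret locates $J$.** Define
$$\mathcal J(\beta)=\{J:|\Gamma_J(\beta)|\ge\alpha/2\}.$$
By (S.3), $\min_{\Theta_s}R_J\le R_0^*-2\varepsilon$. If $J\notin\mathcal J(\beta)$, then $R_J(\beta)>R_0^*-\varepsilon$. Regret at most $\varepsilon$ under $P_J$ thus forces $J\in\mathcal J(\hat\beta)$.

The functions $\Psi_J$ are orthogonal in $L^2(P_0)$ and have norm at most 1. Bessel's inequality and (S.1) give $|\mathcal J(\beta)|\le C/\alpha^2$ on $\Theta_s$. We also have
$$q^d\ge(4e)^{-d}\binom pd,\qquad w_d\binom pd\ge1.$$
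With (S.4), these give $|\mathcal J(\beta)|\le q^d/4$ when $A_1$ is large.

Let Machine 1 append $\mathcal J(\hat\beta)$ to the board. Averaged over $J$, the event $J\in\mathcal J(\hat\beta)$ has probability at most $1/4$ under $P_0$, and at least $3/4$ under $P_J$. The average total variation distance is therefore at least $1/2$, and the average of $H^2$ is at least $1/8$.

Since $\log(2mq^d)\le2d\ell$, Lemma 1 yields
$$\frac Bm\ge\frac{c\,\alpha^2}{d\,\ell N\varepsilon^2}\min\{q^d,\,nq\}\ge\frac{c\,(A_1/4e)^d}{d}\cdot\frac{w_d}{\ell N\varepsilon^2}\min\Big\{\binom pd,\,np\Big\}.$$
The first factor on the right is at least 1 for large $A_1$. ∎

### S4. Proof of Theorem 4

The function $\tilde b$ is entire, being a Gaussian convolution. The next lemma turns its growth into large Taylor coefficients.

**Lemma 2.** *Let $\kappa\in\{1,2\}$, and let $f(z)=\sum_df_dz^d$ satisfy*
$$|f_d|\le C^{d+1}(d!)^{-1/\kappa},\qquad \liminf_{\rho\to\infty}\rho^{-\kappa}\log\|f\|_\rho>0.$$
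*Then there is $c>0$ such that, for every large $D$, some $d\in[cD,D]$ has $|f_d|\ge c^d(d!)^{-1/\kappa}$.*

*Proof.* For a constant $C'$ and all $d\ge1$, we have $|f_d|\rho^d\le C(C'\rho^\kappa/d)^{d/\kappa}$. Take $\rho^\kappa=D/(4C')$. Then $\sum_d|f_d|\rho^d\ge e^{c_0D}$ for some $c_0>0$, while the $d$th term is at most $C(D/4d)^{d/\kappa}$.

The terms with $d>D$ have a bounded sum. For small $c'$, each term with $d<c'D$ is at most $C(4c')^{-c'D/\kappa}\le Ce^{c_0D/2}$. So for large $D$, some $d\in[c'D,D]$ has $|f_d|\rho^d\ge1$. This gives
$$|f_d|\ge(4C'c'/d)^{d/\kappa}\ge(4C'c'/e)^{d/\kappa}(d!)^{-1/\kappa}.\qquad∎$$

**Types I and II.** Here $b=\log\mathcal M$ is entire. Since $\nu$ is a positive measure,
$$\operatorname{Re}b(u+iv)\le b(u). \tag{S.5}$$
By (A1) and the Borel–Carathéodory inequality, $\|b\|_\rho\le Ce^{C\rho}$. The same bound holds for $\tilde b(z)=E\,b(z+\sigma W)$. Cauchy's estimate at radius $j$ gives $|b^{(j)}(0)|\le C^j$ and $|\mu_j|\le C^j$ for $j\ge1$.

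Next we show that Type II implies $\liminf\rho^{-1}\log\|b\|_\rho>0$. This is a known strengthening of the theorem of Marcinkiewicz (1939), due to Ostrovskii and his collaborators. The short argument below follows the reflection method of Eremenko & Fryntov (2021).

Suppose that $\|b\|_\rho\le e^{o(\rho)}$ along a sequence $\rho\to\infty$. Fix $a>0$ and consider the harmonic function
$$V(u,v)=\operatorname{Re}b(u+iv)-\operatorname{Re}b\{u+i(2a-v)\},\qquad 0\le v\le a.$$
It vanishes at $v=a$, and by (S.5) it is nonnegative at $v=0$. For any $\zeta>0$, the harmonic function $V+\zeta\cosh(u/a)\cos(v/a)$ is nonnegative on the boundary of the rectangle $|u|\le\rho-2a$, for large $\rho$ in the sequence. The minimum principle gives $V\ge0$.

Hence $\partial_vV(u,a)=-2\operatorname{Im}b'(u+ia)\le0$. As $a$ is arbitrary, $\operatorname{Im}b'\ge0$ in the upper half-plane. The Taylor coefficients $a_k$ of $b'$ are real and satisfy
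$$a_k\rho^k=\frac2\pi\int_0^\pi\operatorname{Im}b'(\rho e^{i\vartheta})\sin(k\vartheta)\,d\vartheta\qquad(k\ge1).$$
From $|\sin k\vartheta|\le k\sin\vartheta$ we obtain $|a_k|\rho^k\le ka_1\rho$ for all $\rho$. Thus $b'$ is linear and $\nu$ is Gaussian, a contradiction.

The mean value property gives $b(z)=E\,\tilde b(z+i\sigma W)$. Splitting at $\sigma|W|=\rho$ shows that $\|b\|_\rho\le\|\tilde b\|_{2\rho}+C$. Lemma 2 with $f=\tilde b$ and $\kappa=1$ now proves the Type II claim.

**Type III.** Let $\mathrm{He}_d$ be the monic Hermite polynomial of degree $d$. Then
$$|\mu_d|=\sigma^{-d}|E\{b(\sigma W)\mathrm{He}_d(W)\}|\le C\sigma^{-d}\sqrt{d!}.$$
By Lemma 2 with $\kappa=2$, it suffices to show that $\liminf\rho^{-2}\log\|\tilde b\|_\rho>0$.

Suppose not. We will construct entire functions that converge to a meromorphic function on a circle around one of its poles, which is impossible. The argument resembles Ostrowski's overconvergence theorem.

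By Cauchy's estimate, $\|\tilde b'\|_{\sigma^2T}\le e^{o(T^2)}$ along a sequence $T\to\infty$. Let $z_0$ be a zero of $\mathcal M$, put $\rho=|z_0|+2$, and define
$$f(z)=\frac{\mathcal M'(z)}{\mathcal M(z)}\,e^{-z^2/(2\sigma^2)}.$$
This function is meromorphic, analytic near the real axis, and integrable on that axis. It has a nonzero residue at $z_0$. Its Fourier transform satisfies
$$\hat f(\xi)=\int f(u)e^{-i\xi u}\,du=\sigma\sqrt{2\pi}\,e^{-\sigma^2\xi^2/2}\,\tilde b'(-i\sigma^2\xi).$$
Thus $\hat f$ is bounded, and $|\hat f(\xi)|\le Ce^{-\sigma^2\xi^2/4}$ for $o(T)\le|\xi|\le T$. It follows that
$$\int_{-T}^T|\hat f(\xi)|e^{\rho|\xi|}\,d\xi\le e^{o(T)}. \tag{S.6}$$

Put $\lambda=1/\{8(\rho+1)\}$, and define
$$k_T(v)=\frac{\sin(Tv/2)}{\pi v}\,e^{-\lambda Tv^2/2},\qquad g_T=f*k_T .$$
Then $\hat k_T(\xi)=\Pr(|\xi+\sqrt{\lambda T}\,W|\le T/2)$. This lies in $[0,1]$, has Gaussian tails, and is at most $e^{-(\rho+1)|\xi|}$ for $|\xi|\ge T$. By Fourier inversion and (S.6), $g_T$ is entire and
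$$\|g_T\|_\rho\le e^{o(T)}. \tag{S.7}$$

We claim that $g_T$ is exponentially close to $f$ on $[-1,1]$. Choose $a\in(0,1]$ such that $f$ is analytic near the rectangle $|\operatorname{Re}z|\le2$, $|\operatorname{Im}z|\le a$. Fix $u\in[-1,1]$. In the integral $g_T(u)=\int f(u-v)k_T(v)\,dv$, the range $|v|>1$ contributes $O(e^{-\lambda T/2})$.

Let $\mathcal C_\pm$ be the polygonal paths $-1\to-1\pm ia\to1\pm ia\to1$. Move the remaining integral to $\mathcal C_-$ and split the sine into two exponentials. Move the term containing $e^{iTv/2}$ to $\mathcal C_+$. Crossing the pole at $v=0$ contributes exactly $f(u)$. On $\mathcal C_\pm$, since $\lambda a\le1/2$,
$$\big|e^{\pm iTv/2-\lambda Tv^2/2}\big|\le\exp\{-T|\operatorname{Im}v|/4-\lambda T(\operatorname{Re}v)^2/2\}\le e^{-cT}.$$
Therefore
$$\sup_{u\in[-1,1]}|f(u)-g_T(u)|\le Ce^{-cT}. \tag{S.8}$$

The function $\mathcal M\cdot(f-g_T)$ is entire. By (S.7) it is at most $e^{o(T)}$ on the disk $|z|\le\rho$, and by (S.8) it is $O(e^{-cT})$ on $[-1,1]$. Apply the two-constants theorem in the disk slit along $[-1,1]$. It shows that this function tends to zero uniformly on compact subsets of the slit disk.

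Take a small circle around $z_0$ that meets no zero of $\mathcal M$ and encloses no other zero. Then $g_T\to f$ uniformly on this circle. The integral of $g_T$ around it is zero, whereas that of $f$ is not. This contradiction proves the Type III claim. ∎

### S5. Proofs of Theorem 1 and the corollaries

**Theorem 1, Type I.** Only $j=2$ contributes to the sum in Theorem 2(a). The lower bound is Theorem 3 with $d=2$, since $\mu_2>0$.

**Theorem 1, remaining upper bounds.** For Type III, use Theorem 2(b) and $\binom ps\le e^\phi$.

For Type II, Theorem 4 gives $\bar w_j\le C^j/j!$. Since $\sum_{j>s}C^j/j!\le e^CC^s/s!$,
$$\sum_{j\ge2}\bar w_j\binom p{j\wedge s}\le(1+e^C)\sum_{j\le s}\frac{(Cp)^j}{(j!)^2}.$$
The last sum is at most $e^{2\sqrt{Cp}}$. When $s\le\sqrt p$, it is also at most $(p/s^2)^se^{2s\sqrt C}$. In either case it is at most $e^{C'\phi}$ for a constant $C'$. The remaining factors $s$ and $p$ are absorbed because $\phi\ge c\log p$.

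**Theorem 1, remaining lower bounds.** Put $r=s$ for Type III. In both cases $s\le r^2$ and $\phi\ge r$.

Apply Theorem 4 with $D=\lfloor c'r\rfloor$. It gives $d\le c'r$ of the same order as $r$, with $w_d\ge(c_3/d)^d$ for Type II and $w_d\ge c_3^d$ for Type III. Here $c_3\in(0,1)$ does not depend on $c'$. Using $\binom pd\ge(p/d)^d$ and taking $c'$ small, we obtain
$$\text{Type II:}\quad w_d\binom pd\ge(ep/r^2)^d,\qquad w_d\ge r^{-r/2};$$
$$\text{Type III:}\quad w_d\binom pd\ge(ep/s)^d,\qquad w_d\ge e^{-s/2}.$$
In both cases $w_d\binom pd\ge e^{2c\phi}$ for some $c>0$.

For large $s_0$, the assumption on $m$ gives $mw_d\ge C_0^2s\ell^2$. The assumption on $n$ gives $np\ge\binom pd$. Theorem 3 then yields
$$\mathcal B\ge\frac{e^{2c\phi}}{C_0^2s\ell^2}\ge\ell^{-2}e^{c\phi},$$
where the last step uses $\phi\ge\sqrt s$. ∎

**Corollary 1.** By Theorem 4, we can fix $d\ge a+2$ with $\mu_d\ne0$. For large $p$, we have $\binom pd\ge np$ and $w_d\binom pd\ge1$. Apply Theorems 3 and 2(b). ∎

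**Corollary 2.** Here $p$, $s$ and $\ell$ are all $n^{o(1)}$. Theorem 3 with $d=2$ gives $\mathcal B\ge n^{-o(1)}$ for every family. Together with Theorem 1(I), this settles linear regression.

For Type III, apply Theorem 4 with $D=\lceil\log n/\sqrt{\log\log n}\rceil$. Then $w_d\ge n^{-o(1)}$ and $\binom pd\ge np$ for large $n$. Theorems 3 and 2(b) give $\mathcal B=n^{1+o(1)}$.

For Poisson regression, $\mu_d=e^{\sigma^2/2}$ for all $d\ge2$. If $a>2$, take $d=\lfloor\log n/\{(a-1)\log\log n\}\rfloor$. Then $\binom pd=n^{1+o(1)}$ and $w_d=n^{-1/(a-1)+o(1)}$. Theorem 3 gives $\mathcal B\ge n^{(a-2)/(a-1)-o(1)}$.

For the upper bound, fix $0<\vartheta<\min\{1,1/(a-1)\}$. In Theorem 2(a), the terms with $j>s$ have a bounded sum, because $\binom ps\le4^j$ for such $j$. For the other terms use $\min(X,Y)\le X^\vartheta Y^{1-\vartheta}$. Their sum is at most
$$(np)^{1-\vartheta}\sum_j\frac{(Cp^\vartheta)^j}{(j!)^{1+\vartheta}}\le(np)^{1-\vartheta}\exp\{C'p^{\vartheta/(1+\vartheta)}\}=n^{1-\vartheta+o(1)},$$
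since $a\vartheta/(1+\vartheta)<1$. Let $\vartheta$ increase to $\min\{1,1/(a-1)\}$. ∎
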